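# An Inverse-Size Law for Inner-Product Embeddings of Random Block Models with Many Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

Network embeddings treat small communities differently from large ones, but exact descriptions of this effect have been limited to two-block models. We compute it for block models with $k\to\infty$ communities whose between-community affinities are independent random variables. We work with the large-network limit of logistic inner-product embeddings, with one vector per node and dimension at least $k$. For i.i.d. affinities and the samplers specified below, two members of a community with share $x$ receive an inner product asymptotic to
$$\frac{\delta}{\sqrt{\bar x}}\Big(1+\frac{\bar x}{x}\Big),$$
where $\bar x$ is the sum of the squared shares and $\delta$ is the standard deviation of the between-community inner products. Under edge sampling, this value does not depend on the community's true internal density.

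When the communities fall into finitely many types, a non-degeneracy condition holds, and $\delta\sqrt k\to\infty$, we prove a more general formula for all communities simultaneously. For size distributions of finite variance, and for DeepWalk-style random walks, we prove the law on average. In the finite-type setting, a type-dependent weight decay removes the disparity without changing the between-community inner products in the limit.

## 1 Introduction

Embedding methods such as DeepWalk (Perozzi et al., 2014) and LINE (Tang et al., 2015) assign vectors to nodes and score a pair of nodes by an inner product. These scores are known to treat groups unequally, which has motivated interventions such as FairWalk (Rahman et al., 2019) and FairDrop (Spinelli et al., 2021).

Chuang & Chaintreau (2025) identified one cause. A matrix of inner products is positive semi-definite (PSD), and the log-odds matrix of a network usually is not. Building on Davison & Austern (2023), they solved the resulting constrained problem for stochastic block models (SBMs) with two blocks, and found that the smaller or sparser block is distorted more. For more blocks they gave numerical evidence. They asked which communities lose information, at what rates, and what governs the loss.

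We answer these questions for networks with many communities and random affinities between them. Here the embedding does not spread its error across all pairs. It fits the variation between communities almost exactly, and restores positive semi-definiteness by inflating the scores *within* communities. Inflation is cheapest where negative pairs are sampled least often, so small communities receive the most. The optimal allocation has a closed form.

### 1.1 Contributions

All results concern the limiting embedding of Section 2.3, which has one vector per node and dimension at least $k$.

1. **Within-community scores follow an explicit law.** For finitely many types of communities with independent, non-degenerate affinities, we find every within-community score to leading order (Theorem 4.2). For i.i.d. affinities under edge sampling, the score is a constant plus a term inversely proportional to size.
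2. **The law extends to broad size distributions and to random walks.** For i.i.d. affinities it holds on average when the sizes have finite variance, under uniform vertex sampling and under walks with any fixed window. For walks, size is measured by volume, so low degree acts in the same way as low membership (Theorem 4.3).
3. **The disparity can be removed.** In the finite-type setting, a suitable weight decay equalizes all within-community scores and leaves the between-community scores asymptotically unchanged (Corollary 6.2).

## 2 Background

### 2.1 Information loss and fairness in embeddings

Low-dimensional inner products cannot represent some features of real networks (Seshadhri et al., 2020), although separate word and context vectors avoid several of these limits (Chanpuriya et al., 2020). The PSD constraint is a different obstacle, because it remains in every dimension. Explicit constrained optima are known for two blocks (Davison & Austern, 2023; Chuang & Chaintreau, 2025) and for balanced planted partitions (Davison et al., 2024). Davison (2022) studies the limit under weight decay. Li & Peel (2026) ask when minority communities can be detected at all. The effect studied here persists with unlimited data.

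### 2.2 Random semidefinite programs

Our proof relates the embedding to a semidefinite program with random costs. With equal sizes, our constant agrees with the value of the Max-Cut relaxation of a Wigner matrix (Montanari & Sen, 2016). The diagonal that we use to restore positivity has the form appearing in Lehner's (1999) formula for a spectral edge. Fan & Montanari (2017) use related diagonal witnesses on sparse graphs. The idea of balancing eigenvalue counts at the edge appears in Hastings (2000).

Recent work studies the ranks of such programs (Bhardwaj & Narayanan, 2026; arXiv:2612.48601) and the cost of repairing a random correlation matrix (Hansen, 2026). We need the individual diagonal multipliers, for unequal weights and a logistic loss. The new tool for this is Lemma A.2. We take edge rigidity from Alt, Erdős, Krüger & Schröder (2020).

### 2.3 Our setting

Let $\sigma$ be the logistic function. An SBM has $k$ communities with node shares $\pi_a$ and edge probabilities $P_{ab}$. Training samples positive and negative pairs and applies the cross-entropy loss to their inner products. As the number of nodes grows, the risk of a block-constant Gram matrix $K\in\mathbb R^{k\times k}$ becomes
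$$\mathcal R(K)=\sum_{a,b}f_{ab}(K_{ab}),\qquad f_{ab}(t)=p_{ab}\log(1+e^{-t})+q_{ab}\log(1+e^{t}).\tag{1}$$
Here $p_{ab}$ and $q_{ab}$ are the masses of positive and negative pairs between $a$ and $b$. We consider three samplers.

- **(U) Uniform vertex sampling.** Here $p_{ab}=\pi_a\pi_bP_{ab}$ and $q_{ab}=\pi_a\pi_b(1-P_{ab})$.
- **(E) Edge sampling with uniform negatives.** For a sparse graph with $P_{ab}$ proportional to $\xi_{ab}$, we have $p_{ab}=\pi_a\pi_b\xi_{ab}$ and $q_{ab}=\ell\pi_a\pi_b$, with $\ell$ fixed.
- **(W) Random walks with window $L$ and $\ell\ge1$ negatives drawn by degree.** Let $A_{ab}$ be the edge mass between $a$ and $b$, and put $d=A\mathbf 1$, $D=\operatorname{diag}(d)$ and $v=\mathbf 1^\top d$. For long walks, $p=\frac1{Lv}\sum_{j=1}^LD(D^{-1}A)^j$ and $q=\ell\,dd^\top/v^2$ (cf. Qiu et al., 2018).

Following Davison & Austern and Chuang & Chaintreau, we call the minimizer $K$ of (1) over PSD matrices *the embedding*, and its entries the *scores*. Thus the number of nodes tends to infinity before $k$ does.

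If $q_{aa}>0$ and $p_{ab}+q_{ab}>0$, the risk is strictly convex and coercive on the PSD cone. The embedding is then unique, and it is characterized by
$$K\succeq0,\qquad X:=\big(f'_{ab}(K_{ab})\big)_{a,b}\succeq0,\qquad KX=0.\tag{2}$$

## 3 A motivating example

Take $k/2$ small communities and $k/2$ communities nine times as large. Suppose that the ideal between-community scores are independent, with mean zero and standard deviation $\delta$. Their matrix has smallest eigenvalue about $-2\delta\sqrt k$.

Discarding the negative eigenvalues would distort all $k^2$ scores, at a cost of order $\delta^2k^2$. Adding $2\delta\sqrt k$ to the diagonal costs only order $\delta k^{3/2}$, because the logistic loss grows linearly. The second option is cheaper when $\delta\sqrt k$ is large.

Uniform inflation is not optimal, however. A large community contains 81 times as many pairs as a small one, so it pays to inflate the small ones more. Under edge sampling, Theorem 4.2 gives scores of about $1.49\,\delta\sqrt k$ in the large communities and $7.18\,\delta\sqrt k$ in the small ones. This remains true if the large communities are dense and the small ones have no internal edges.

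## 4 The Inverse-Size Law

### 4.1 Exact asymptotics for every community

We group communities into types, which may encode size, density or demographic category. A vector or matrix is *type-constant* if its entries, including diagonal entries, depend only on the types of the indices. Rescaling all masses does not change $K$, so we multiply them by $k^2$.

**Definition 4.1 (Heterogeneous model).** Fix a constant $C_0$. Let $\delta=\delta_k\in(0,C_0]$, and suppose that $\Lambda:=\delta\sqrt k\to\infty$. A *heterogeneous model* satisfies the following conditions.

1. There are $T$ types, each containing at least $k/C_0$ communities.
2. For $a<b$, we have $(p_{ab},q_{ab})=F_{ab}(\gamma_{ab})$, where the $\gamma_{ab}$ are independent standard Gaussians. The map $F_{ab}:\mathbb R\to[0,C_0]^2$ is $C_0\delta$-Lipschitz and depends only on the unordered pair of types.
3. The diagonal masses are deterministic and type-constant, with $q_{aa}\le C_0$ and $0<p_{aa}+q_{aa}\le\Lambda^{C_0}$.
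4. There are deterministic type-constant PSD matrices $K^0,X^0$, with entries bounded by $C_0$ and $K^0X^0=0$, such that the following holds. The quantities $w_a:=q_{aa}-X^0_{aa}$, $p_{ab}+X^0_{ab}$ and $q_{ab}-X^0_{ab}$ (for $a\ne b$) are always at least $1/C_0$, and
$$S_{ab}:=\log\frac{p_{ab}+X^0_{ab}}{q_{ab}-X^0_{ab}}\qquad(a\ne b)$$
has mean $K^0_{ab}$ and variance $V_{ab}\ge\delta^2/C_0$.

We extend $V$ to the diagonal so that it is type-constant.

Condition 4 is the non-degeneracy condition. The pair $(K^0,X^0)$ solves an averaged version of (2) at the level of types, and we require that this solution does not exhaust the mass of any pair. It accounts for the coarse distortion seen in the two-block theory.

Appendix C verifies the definition in three cases. In the first two, $k\pi_a$ is type-constant and bounded above and below.

- **(a)** Under (U), the $P_{ab}$ with $a<b$ are i.i.d. uniform on an interval of length $\delta$ in $[0,0.49]$, and the $P_{aa}\in[0,0.49]$ are type-constant. Then $V$ is constant and $w_a\propto\pi_a^2(1-\mu-P_{aa})$ for some $\mu\in(0,\frac12]$.
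- **(b)** Under (E), $\xi_{ab}=F(\gamma_{ab})$ for a fixed bounded, non-constant Lipschitz $F\ge0$ with mean at most $\ell$, and the $\xi_{aa}\in[0,k]$ are type-constant. Then $V$ is constant and $w_a\propto\pi_a^2$.
- **(c)** Under (U), take any fixed SBM with probabilities in $(0,1)$ and split each block into order $k$ equal communities. Add independent uniform noise on $[-\delta,\delta]$ to the between-community probabilities, with $\delta$ below a constant depending on the SBM.

In such a model the between-community scores follow $S$, while the within-community scores are determined by $V$ and $w$ alone.

**Theorem 4.2 (Scores in a heterogeneous model).** *In a heterogeneous model, define*
$$h_a=\sqrt{\frac{(Vw)_a}{w_a}}+\sum_bV_{ab}\sqrt{\frac{w_b}{(Vw)_b}}.\tag{3}$$
*With probability tending to one, the following hold, with constants depending only on $C_0$.*

1. *For every community $a$, $K_{aa}=h_a\,(1+O(\Lambda^{-1/5}))$.*
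2. *We have $\max_{a\ne b}|K_{ab}-S_{ab}|=O(\Lambda^{-1/4})$ and $k^{-2}\sum_{a\ne b}(K_{ab}-S_{ab})^2=O(\delta^2\Lambda^{-7/5})$.*
3. *We have $\dim\ker K\asymp k\Lambda^{-3/5}$.*

The proof is in Appendix A. Suppose that $V_{ab}=\delta^2$ and $w_a\propto x_a^2$, where $\sum_a x_a=1$. Then (3) becomes the inverse-size law
$$h_a=\frac{\delta}{\sqrt{\bar x}}\Big(1+\frac{\bar x}{x_a}\Big),\qquad\bar x=\sum_bx_b^2.\tag{4}$$

We make three remarks.

- The positive mass $p_{aa}$ does not appear in (3). In case (b) it may range from zero to a constant fraction of the community's edges.
- The condition $\Lambda\to\infty$ cannot be dropped. Under (U), if the off-diagonal logits are centered and the diagonal logits exceed a large multiple of $\Lambda$, the logit matrix is PSD with probability tending to one. It then equals $K$.
- Growth like $1/\pi_a$ is the fastest possible. For every SBM under (U), the identity $(KX)_{aa}=0$ and the bound $t(P_{ab}-\sigma(t))\le1/e$ give $K_{aa}(\sigma(K_{aa})-P_{aa})\le1/(e\pi_a)$.

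### 4.2 General sizes and random walks

Let $x_1,\dots,x_k>0$ sum to one. Assume that the empirical distribution of the numbers $kx_a$ converges, together with its second moment, to a law on $(0,\infty)$ with finite second moment. Let $\xi_{ab}=F(\gamma_{ab})$ for a fixed bounded, non-constant Lipschitz $F\ge0$. We consider two settings.

- **(U)** Here $\pi=x$, and $P_{ab}=\xi_{ab}$ for $a\ne b$, with $\sup F<\frac12$. All $P_{aa}$ equal a constant $P_{\rm in}<\frac12$. Put $(\alpha_{ab},\beta_{ab})=(\xi_{ab},1-\xi_{ab})$.
- **(W)** Here $\mathbb E\xi_{ab}=1$, $A_{ab}=\phi x_ax_b\xi_{ab}$ for $a\ne b$, and $A_{aa}=(1-\phi)x_a$. The mixing rate $\phi\in(0,1]$ and the parameters $L,\ell$ are fixed. Put $(\alpha_{ab},\beta_{ab})=(c_1\xi_{ab}+c_2,\ell)$. The constants $c_1$ and $c_2$ are the averages over $j\le L$ of $\Pr(\mathrm{Bin}(j,\phi)=1)$ and $\Pr(\mathrm{Bin}(j,\phi)\ge2)$.

In both settings there is a unique $\mu>0$ for which
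$$S_{ab}=\log\frac{\alpha_{ab}+\mu}{\beta_{ab}-\mu}$$
has mean zero (Appendix C). Let $\delta^2$ be its variance.

**Theorem 4.3 (General sizes and walks).** *In either setting, with $h$ given by (4),*
$$\sum_ax_a\Big|\frac{K_{aa}}{h_a}-1\Big|\to0\qquad\text{and}\qquad\sum_{a\ne b}x_ax_b|K_{ab}-S_{ab}|\to0$$
*in probability.*

The proof is in Appendix B. Under (W), $x_a$ is asymptotically the community's share of edge endpoints, which is proportional to its size times its mean degree. Smaller and sparser communities are therefore inflated through the same quantity.

## 5 Identically Embedded SBMs

Under (U), fix $\pi$ and suppose that $0<P_{ab}<1$. By (2), another model $P'$ has the same embedding exactly when the matrix $\big(\pi_a\pi_b(\sigma(K_{ab})-P'_{ab})\big)$ is PSD with range in $\ker K$. The equivalence class of $P$ is therefore convex, of dimension $r(r+1)/2$, where $r=\dim\ker K$.

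When $r=1$, the class is a segment whose direction has rank one. This is the pattern that Chuang & Chaintreau observed numerically. In a heterogeneous model, Theorem 4.2 gives $r\to\infty$ and $r=o(k)$. The classes have high dimension, but they account for a vanishing fraction of the parameters. Large disparities can thus coexist with little information loss.

## 6 Fairness and downstream tasks

### 6.1 Link prediction

**Corollary 6.1.** *Consider a heterogeneous model with $V$ constant, and fix $\varepsilon>0$. With probability tending to one, every within-community pair outscores every between-community pair, and $K_{aa}>K_{bb}$ whenever $w_a\le(1-\varepsilon)w_b$.*

*Proof.* The $S_{ab}$ are bounded, $h_a\asymp\Lambda$, and $h_a-h_b\ge c\varepsilon\Lambda$ for such $a,b$. Apply Theorem 4.2. ∎

In case (b), a recommender that ranks pairs by inner product first completes the communities of the smallest size class to cliques. It then moves to the next size class, whatever the true densities are. Within-community pairs are a vanishing fraction of all pairs, but they occupy the top of the ranking.

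### 6.2 Interventions

Changing only the positive mass inside communities has no effect on (3). Changing $w$ does. A weight decay $\sum_a\lambda_aK_{aa}$ has the same effect on (1) as replacing $(p_{aa},q_{aa})$ by $(p_{aa}-\lambda_a,q_{aa}+\lambda_a)$. For bounded type-constant $\lambda\ge0$, Definition 4.1 still applies, with the same $S$ and with $w+\lambda$ in place of $w$.

**Corollary 6.2 (Parity).** *For every heterogeneous model there are a bounded type-constant $\lambda\ge0$ and a number $h^\star\asymp\Lambda$ with the following property. With weight decay $\lambda$, and with probability tending to one,*
$$K_{aa}=(1+o(1))h^\star\qquad\text{and}\qquad K_{ab}=S_{ab}+o(1)$$
*for all $a\ne b$. Every bounded type-constant weight decay leaves $\max_aK_{aa}\ge(1-o(1))h^\star$ with probability tending to one.*

The proof is in Appendix C. When $V$ is constant, it suffices to choose $\lambda_a=\max_bw_b-w_a$, and then $h^\star=2\sqrt{kV_{11}}$. This intervention equalizes the inflation but does not remove it.

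## 7 Discussion

With many irregularly connected communities, the PSD constraint acts mainly on the diagonal, and the negative sampler determines how its cost is divided. This gives both a rate for the disparity and a way to control it.

The results are asymptotic and describe the exact minimizer. They do not cover dimension far below $k$, separate word and context vectors, or finite samples. The affinities must be independent, and community sizes must have finite variance. For random walks we prove only the averaged statement. Correlated affinities and heavier-tailed sizes are natural next cases.

## Impact Statement

This work identifies a source of unequal treatment in link recommendation and a way to counter it. The intervention uses community membership, which may be sensitive. Equal scores are also only one of several possible fairness goals.

## References

- Alt, J., Erdős, L., and Krüger, T. The Dyson equation with linear self-energy: spectral bands, edges and cusps. *Doc. Math.*, 2020. arXiv:1804.07752.
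- Alt, J., Erdős, L., Krüger, T., and Schröder, D. Correlated random matrices: band rigidity and edge universality. *Ann. Probab.*, 2020. arXiv:1804.07744.
- Bhardwaj, A. and Narayanan, V. Optimal solution ranks in the Max-Cut semidefinite relaxation. arXiv:2610.34324, 2026.
- Chanpuriya, S., Musco, C., Sotiropoulos, K., and Tsourakakis, C. Node embeddings and exact low-rank representations of complex networks. *NeurIPS*, 2020.
- Chuang, G. and Chaintreau, A. Information loss and disparate effects in network embeddings. arXiv:2509.12396, 2025.
- Davison, A. Asymptotics of $\ell_2$ regularized network embeddings. *NeurIPS*, 2022.
- Davison, A. and Austern, M. Asymptotics of network embeddings learned via subsampling. *JMLR*, 2023.
- Davison, A., Morgan, S. C., and Ward, O. Community detection guarantees using embeddings learned by node2vec. *NeurIPS*, 2024.
- Fan, Z. and Montanari, A. How well do local algorithms solve semidefinite programs? *STOC*, 2017.
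- Hansen, P. R. Correlation matrices in high dimensions: volume, spectrum, and extremes. arXiv:2608.04162, 2026.
- Hastings, M. B. Ground state and spin-glass phase of the large-$N$ infinite-range spin glass via supersymmetry. *J. Stat. Phys.*, 2000.
- Lehner, F. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 1999.
- Li, J. and Peel, L. Detectability of minority communities in networks. arXiv:2604.18565, 2026.
- Montanari, A. and Sen, S. Semidefinite programs on sparse random graphs and their application to community detection. *STOC*, 2016.
- *Optimal rank and stability of random semidefinite programs.* arXiv:2612.48601.
- Perozzi, B., Al-Rfou, R., and Skiena, S. DeepWalk: online learning of social representations. *KDD*, 2014.
- Qiu, J., et al. Network embedding as matrix factorization. *WSDM*, 2018.
- Rahman, T., Surma, B., Backes, M., and Zhang, Y. Fairwalk: towards fair graph embedding. *IJCAI*, 2019.
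- Seshadhri, C., Sharma, A., Stolman, A., and Goel, A. The impossibility of low-rank representations for triangle-rich complex networks. *PNAS*, 2020.
- Spinelli, I., Scardapane, S., Hussain, A., and Uncini, A. FairDrop: biased edge dropout for enhancing fairness in graph representation learning. *IEEE Trans. Artif. Intell.*, 2021.
- Tang, J., et al. LINE: large-scale information network embedding. *WWW*, 2015.

## A Proof of Theorem 4.2

Constants $c,C>0$ depend only on $C_0$, and $k$ is large. "Whp" means with probability tending to one. We write $\langle\cdot,\cdot\rangle$ for the trace inner product.

Let $G_{ab}=S_{ab}-K^0_{ab}$ for $a\ne b$, and let $G_{aa}=0$. These entries are bounded, centered, $C\delta$-Lipschitz functions of independent Gaussians. Hence $V_{ab}\asymp\delta^2$ and $h_a\asymp\Lambda$, and $\|G\|\le C\Lambda$ whp. Note also that $\Lambda\le C\sqrt k$.

Put $g_a=\sqrt{w_a/(Vw)_a}$, so that $h=1/g+Vg$, and let
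$$\Phi(w)=\sum_aw_ah_a=2\sum_a\sqrt{w_a(Vw)_a}.$$
For any positive vector $g'$, symmetry of $V$ gives
$$\sum_aw_a\Big(\frac1{g'_a}+(Vg')_a\Big)=\Phi(w)+\sum_a\sqrt{w_a(Vw)_a}\Big(\frac{g'_a}{g_a}+\frac{g_a}{g'_a}-2\Big).\tag{5}$$

We use two probabilistic facts repeatedly.

*Averaging.* The model is invariant under permutations within types. Suppose that nonnegative equivariant statistics, indexed by communities, sum to at most $B$ whp. By Markov's inequality, each is at most $CB/k$ with probability at least $0.9$. For statistics indexed by pairs, the bound is $CB/k^2$.

*Isoperimetry.* Call two inputs $\gamma,\gamma'$ *close* if $\delta\|\gamma-\gamma'\|\le\Lambda^{1/20}$. Since $\delta\le C\delta^{1/20}=C\Lambda^{1/20}k^{-1/40}$, inputs at distance at most $5\sqrt{\log k}$ are close. Given at most $k^3$ sets of probability at least $\frac12$, Gaussian isoperimetry shows that whp $\gamma$ is close to a point of each.

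### A.1 The spectral edge

We use the following result (Alt, Erdős, Krüger & Schröder, 2020, Remark 2.5, Corollary 2.9 and Proposition 3.1; Alt, Erdős & Krüger, 2020, Proposition 2.1).

> Let $W$ be a real symmetric $k\times k$ matrix with independent centered entries on and above the diagonal, with variances $s_{ab}\asymp1/k$ and every moment of $\sqrt kW_{ab}$ bounded. Let $D$ be a bounded deterministic diagonal matrix. The equation $1/m_a=D_{aa}-z-\sum_bs_{ab}m_b$ has a unique solution in the upper half-plane. Each $m_a$ is the Stieltjes transform of a probability measure, and the average of these measures has a continuous density $\varrho$ with bounded support.
>
> Suppose that $m$ is bounded, and let $\tau=\min\operatorname{supp}\varrho$. Then $\varrho(\tau+t)\asymp\sqrt t$ for $0<t<c$. For each $\varepsilon>0$, whp the $j$-th smallest eigenvalue of $W+D$ is within $k^{-2/3+\varepsilon}$ of the $j/k$ quantile of $\varrho$, for all $j\le ck$. The constants depend only on the assumed bounds.

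**Lemma A.1.** *Let $\kappa$ be deterministic and type-constant, with $0\le\kappa_a\le C\Lambda$. There is a deterministic $\tau(\kappa)=O(\Lambda)$ such that whp the eigenvalues of $H=G+\operatorname{diag}\kappa$, in increasing order, satisfy*
$$c\Lambda(j/k)^{2/3}-C\le\lambda_j(H)-\tau(\kappa)\le C\Lambda(j/k)^{2/3}+C\qquad(1\le j\le k).$$
*There is a type-constant $g'>0$ with $1/g'+Vg'=\kappa-\tau(\kappa)+1$. Moreover, $\tau(h)\ge0$.*

*Proof.* Fill the diagonal of $G$ with independent symmetric signs times $\sqrt{V_{aa}}$. This moves the eigenvalues by $O(1)$. We apply the quoted result after dividing by $\Lambda$. In the original units its equation reads
$$1/m_a=\kappa_a-z-(Vm)_a,\qquad\text{so}\qquad\operatorname{Im}m_a=|m_a|^2\big(\operatorname{Im}z+(V\operatorname{Im}m)_a\big).$$
By uniqueness $m$ is type-constant. Hence $(V\operatorname{Im}m)_a\ge c\Lambda^2\operatorname{Im}m_a$, which gives the required bound $|m_a|\le C/\Lambda$.

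Let $\tau(\kappa)$ be the left edge. The eigenvalue bounds follow for $j\le ck$, because $\Lambda k^{-2/3+\varepsilon}\le1$ for small $\varepsilon$. For larger $j$ they follow from monotonicity and $\|H\|\le C\Lambda$. The vector $g'=m(\tau(\kappa)-1)$ is positive and solves the stated equation.

Now let $\kappa=h$ and $z=-s+i\eta$ with $s>0$. Whenever $|m|\le g$ entrywise,
$$|1/m_a|\ge\operatorname{Re}(1/m_a)\ge h_a+s-(Vg)_a=1/g_a+s.$$
The inequality $|m|\le g$ holds for large $\eta$, so by continuity this strict improvement holds for all $\eta>0$. Since $g_a^2(Vw)_a=w_a$, we get $|m_a|^2(Vw)_a\le\vartheta w_a$ with $\vartheta<1$ independent of $\eta$. Therefore $u=\max_a\operatorname{Im}m_a/w_a$ satisfies $u\le C\eta+\vartheta u$, and $u\to0$ as $\eta\to0$. The density thus vanishes on the negative axis. ∎

### A.2 A strongly convex surrogate

Let $R$ be a constant with $|S_{ab}|\le R-1$ always. For $a\ne b$, replace $f_{ab}$ outside $[-R,R]$ by its $C^1$ continuation with second derivative $1$. The modified functions have second derivative in $[c,C]$. For fixed $t$, the derivative $f'_{ab}(t)$ is $C\delta$-Lipschitz in $\gamma_{ab}$.

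Until Section A.6, $(K,X)$ denotes the solution of (2) for the modified risk. Put $Y=X-X^0$. Let $\Delta_{ab}=K_{ab}-S_{ab}$ for $a\ne b$, and let $\Delta_{aa}=0$. Since $f'_{ab}(S_{ab})=X^0_{ab}$,
$$Y_{ab}=c_{ab}\Delta_{ab}\ \text{ with }c_{ab}\in[c,C]\quad(a\ne b),\qquad Y_{aa}=w_a-(p_{aa}+q_{aa})\sigma(-K_{aa}).\tag{6}$$
Because $X\succeq0$ and $X_{aa}\le q_{aa}$, all entries of $X$ and $Y$ are bounded.

Up to an additive constant, the risk equals
$$\mathcal E(K)=\sum_{a\ne b}B_{ab}(K_{ab})+\langle X^0,K\rangle+\sum_a\Big(w_aK_{aa}+(p_{aa}+q_{aa})\log(1+e^{-K_{aa}})\Big),\tag{7}$$
where
$$B_{ab}(t)=f_{ab}(t)-f_{ab}(S_{ab})-X^0_{ab}(t-S_{ab})\asymp(t-S_{ab})^2.$$
Every term of (7) is nonnegative on the PSD cone.

Let $Q$ be the orthogonal projection onto the vectors that sum to zero on each type. Then $X^0Q=0$. By Lemma A.1, $H_0=G+\operatorname{diag}(h+C)$ is PSD whp, so $K^0+QH_0Q$ is feasible and orthogonal to $X^0$.

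The matrix $QH_0Q-H_0$ has rank at most $2T$ and norm $O(\Lambda)$, so its squared Frobenius norm is $O(k)$. Its entries are $O(1)$, since they are sums of averages of entries of $H_0$ over types. Evaluating (7) at this feasible point gives, whp,
$$\sum_aw_aK_{aa}\le\mathcal E(K)\le\Phi(w)+Ck,\qquad\text{and hence}\qquad\operatorname{tr}K+\|Y\|_F^2\le Ck\Lambda.\tag{8}$$

### A.3 Concentration of the diagonal

The risk is almost linear in a large $K_{aa}$, so strong convexity does not control that entry. We control it through the equation $KX=0$.

**Lemma A.2 (Stability).** *Let $(K,X)$ and $(K',X')$ be the solutions for inputs $\gamma$ and $\gamma'$, and put $\varepsilon=\delta\|\gamma-\gamma'\|$. Then $\|X-X'\|_F\le C\varepsilon$. If all columns of $Y$ and $Y'$ have norm $O(\sqrt\Lambda)$, then*
$$|K_{aa}-K'_{aa}|\le C\varepsilon\Big(\sqrt\Lambda+\sqrt{\min(K_{aa},K'_{aa})}\Big).$$

*Proof.* Write $\dot K=K-K'$ and $\dot X=X-X'$. By (2),
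$$\langle\dot K,\dot X\rangle=-\langle K,X'\rangle-\langle K',X\rangle.$$
Off the diagonal, $\dot K_{ab}\dot X_{ab}\ge c\dot K_{ab}^2-C\delta^2(\gamma_{ab}-\gamma'_{ab})^2$. On the diagonal, $\dot K_{aa}\dot X_{aa}\ge0$. Therefore
$$\langle K,X'\rangle+\langle K',X\rangle+\sum_{a\ne b}\dot K_{ab}^2+\sum_a\dot K_{aa}\dot X_{aa}\le C\varepsilon^2,\tag{9}$$
and every term is nonnegative. This bounds the off-diagonal part of $\dot X$.

For the diagonal, note that
$$f''_{aa}(t)=\sigma(t)\big(q_{aa}-f'_{aa}(t)\big).$$
Between $K_{aa}$ and $K'_{aa}$ we have $f'_{aa}\ge0$, so $f''_{aa}\le q_{aa}$. Thus $\dot X_{aa}^2\le q_{aa}\dot K_{aa}\dot X_{aa}$, which proves the first claim.

For the second claim, assume by symmetry that $K_{aa}\le K'_{aa}$.

**Case 1: $Y'_{aa}\le w_a/2$.** Then $f''_{aa}\ge w_a/4$ on $[K_{aa},K'_{aa}]$, and (9) gives $|\dot K_{aa}|\le C\varepsilon$.

**Case 2: $Y'_{aa}>w_a/2$.** Put $y=Qe_a$ and $u=X'y=Y'y$. The column bound gives $\|u\|\le C\sqrt\Lambda$ and
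$$u_a\ge w_a/2-C\sqrt{\Lambda/k}\ge w_a/3.$$
Since $K'X'=0$,
$$\dot K_{aa}u_a+\sum_{b\ne a}\dot K_{ab}u_b=e_a^\top KX'y.$$
By (9), the sum over $b\ne a$ is $O(\varepsilon\sqrt\Lambda)$. The right side has absolute value at most
$$\sqrt{K_{aa}}\;\big\|K^{1/2}X'^{1/2}\big\|_F\,\sqrt{y^\top X'y}.$$
The middle factor equals $\langle K,X'\rangle^{1/2}\le C\varepsilon$. The last factor is bounded because $\|y\|_1\le2$. ∎

By (8) and averaging, each column of $Y$ has norm at most $C\sqrt\Lambda$ with probability at least $0.9$. By isoperimetry and the first part of Lemma A.2, whp all columns obey such a bound, both at $\gamma$ and at every input close to $\gamma$.

Let $\kappa_a$ be a median of $K_{aa}$, chosen to be type-constant. By (8) and averaging, $\kappa_a\le C\Lambda$. Whp $\gamma$ is close to a point of each of the sets $\{K_{aa}\le\kappa_a\}$ and $\{K_{aa}\ge\kappa_a\}$. Apply Lemma A.2 to $\gamma$ and the point on the opposite side of the median. The smaller of the two values is at most $\kappa_a$, so whp
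$$\max_a|K_{aa}-\kappa_a|\le C\Lambda^{11/20}.\tag{10}$$

### A.4 Locating the edge

Write $K-K^0=H+\Delta$, where $H=G+\operatorname{diag}(K_{aa}-K^0_{aa})$. Put $E=-\tau(\kappa)$, which is deterministic. By (10) and Lemma A.1, with $\theta=C\Lambda^{11/20}$, whp
$$c\Lambda(j/k)^{2/3}-E-\theta\le\lambda_j(H)\le C\Lambda(j/k)^{2/3}-E+\theta.\tag{11}$$

We have
$$\langle K-K^0,Y\rangle=-\langle K,X^0\rangle-\langle K^0,X\rangle\le0,$$
so (6) gives $c\|\Delta\|_F^2\le\langle\Delta,Y\rangle\le-\langle H,Y\rangle$.

Split $Y=Y_+-Y_-$ into its positive and negative parts. Since $X\succeq0$ and $\operatorname{rank}X^0\le T$, the matrix $Y_-$ has rank at most $T$. Thus $\operatorname{tr}Y_-\le C\|Y\|_F$, and (8) gives $\operatorname{tr}Y_+\le Ck$. It follows that
$$c\|\Delta\|_F^2\le Ck(E+\theta)_++C\Lambda\|Y\|_F.$$
Using $\|Y\|_F\le C(\|\Delta\|_F+\sqrt k)$ and $\Lambda\le C\sqrt k$, we obtain
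$$\|\Delta\|_F^2\le Ck\big((E+\theta)_++1\big).\tag{12}$$

Suppose that $E\ge4\theta$. By (11), $H$ has at least $ck(E/\Lambda)^{3/2}$ eigenvalues below $-E/2$, and this count tends to infinity. But $H+\Delta=K-K^0$ has at most $T$ negative eigenvalues. The Hoffman–Wielandt inequality gives
$$\|\Delta\|_F^2\ge ckE^{7/2}\Lambda^{-3/2}.$$
Comparison with (12) yields $E\le C\Lambda^{3/5}$. This bound also holds if $E<4\theta$. In either case,
$$E\le C\Lambda^{3/5},\qquad\|\Delta\|_F^2+\|Y\|_F^2\le Ck\Lambda^{3/5}\quad\text{whp}.\tag{13}$$

Let $r=\dim\ker K$. Since $K-K^0\preceq K$, we have $\lambda_j(H+\Delta)\le0$ for $j\le r$. If $r$ exceeds a large multiple of $k\Lambda^{-3/5}$, then (11) gives $\lambda_j(H)\ge\Lambda^{3/5}$ for $r/2\le j\le r$. Hoffman–Wielandt then gives $\|\Delta\|_F^2\ge\frac r2\Lambda^{6/5}$. By (13), whp
$$r\le Ck\Lambda^{-3/5}.\tag{14}$$

### A.5 Identifying the diagonal

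Lemma A.1 and (13) provide a type-constant $g'>0$ with
$$\kappa\ge1/g'+Vg'-C\Lambda^{3/5}.$$
On the other hand, (8) and (10) give
$$\sum_aw_a(\kappa_a-h_a)\le Ck\Lambda^{3/5}.\tag{15}$$
So the last sum in (5) is at most $Ck\Lambda^{3/5}$.

The terms of that sum are nonnegative and type-constant, with coefficients of order $\Lambda$. Each type has order $k$ members. Hence
$$\frac{g'_a}{g_a}+\frac{g_a}{g'_a}-2\le C\Lambda^{-2/5},\qquad\text{so}\qquad g'_a=g_a\big(1+O(\Lambda^{-1/5})\big).$$
It follows that $\kappa_a\ge h_a-C\Lambda^{4/5}$ for every $a$. Since $\kappa-h$ is type-constant, (15) then gives $\kappa_a\le h_a+C\Lambda^{4/5}$. Together with (10), this proves part 1 for the surrogate.

In particular $K_{aa}\ge c\Lambda$, so whp
$$q_{aa}-X_{aa}\le\Lambda^{C_0}e^{-c\Lambda}\le1/\Lambda$$
for every $a$. By (6), $\operatorname{tr}Y\ge ck$. Also $\operatorname{rank}Y\le r+T$, because $KX=0$. Therefore
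$$r+T\ge\frac{(\operatorname{tr}Y)^2}{\|Y\|_F^2}\ge ck\Lambda^{-3/5}.$$
The right side tends to infinity. With (14), this proves part 3 for the surrogate. The mean-square bound in part 2 follows from (13), since $\Lambda^{3/5}/k=\delta^2\Lambda^{-7/5}$.

### A.6 Removing the surrogate

Let $\Pi$ be the orthogonal projection onto $\ker K$, so that $X(I-\Pi)=0$. For $a\ne b$, let $\mathcal A_{ab}$ be the set of inputs on which
$$|Y_{ab}|\le C\Lambda^{-7/10},\qquad\Pi_{ii}\le C\Lambda^{-3/5},\qquad q_{ii}-X_{ii}\le1/\Lambda\qquad(i\in\{a,b\}).$$
By (13), (14) and averaging, $\mathcal A_{ab}$ has probability at least $\frac12$.

Take an input in $\mathcal A_{ab}$, with solution $(K,X)$, and a close input, with solution $(K',X')$. Put $Z=X'-X$ and $y_i=(I-\Pi)e_i$. For $i,j\in\{a,b\}$ we have $y_i^\top X'y_j=y_i^\top Zy_j$. By Lemma A.2,
$$|y_i^\top X'y_j-Z_{ij}|\le\big(\sqrt{\Pi_{ii}}+\sqrt{\Pi_{jj}}\big)\|Z\|_F\le C\Lambda^{-3/10+1/20}=C\Lambda^{-1/4}.$$
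Since $X'_{ii}\le q_{ii}$, we have $Z_{ii}\le1/\Lambda$, and so $y_i^\top X'y_i\le C\Lambda^{-1/4}$. As $X'$ is PSD, Cauchy–Schwarz gives $|y_a^\top X'y_b|\le C\Lambda^{-1/4}$. Hence $|Z_{ab}|$ and $|Y'_{ab}|$ are $O(\Lambda^{-1/4})$.

By isoperimetry, whp the actual input is close to a point of every $\mathcal A_{ab}$. By (6),
$$\max_{a\ne b}|\Delta_{ab}|\le C\Lambda^{-1/4}.$$
All off-diagonal entries of $K$ then lie in $(-R,R)$, where the two risks agree. So $(K,X)$ satisfies (2) for the original risk, and $K$ is the embedding. ∎

## B Proof of Theorem 4.3

### B.1 The masses

Put $\varepsilon=\sqrt{(\log k)/k}$. In both settings, whp and uniformly over $a\ne b$,
$$p_{ab}=x_ax_b(\alpha_{ab}+O(\varepsilon)),\qquad q_{ab}=x_ax_b(\beta_{ab}+O(\varepsilon)),\qquad q_{aa}=x_a^2(\mu+c_*+O(\varepsilon)).\tag{16}$$
Here $c_*=1-P_{\rm in}-\mu$ under (U) and $c_*=\ell-\mu$ under (W). Both values are positive. Under (U), the equalities in (16) are exact.

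Under (W), we have $\max_ax_a\le\|x\|_2=O(k^{-1/2})$. Let $N_{ab}=\xi_{ab}x_b\mathbf 1_{a\ne b}$. By Hoeffding's inequality, whp every row sum of $N$ is $1+O(\varepsilon)$, and $(N^2)_{ab}=x_b(1+O(\varepsilon))$ for all $a\ne b$. Since $(N^2)_{aa}=O(x_a)$, induction gives $(N^i)_{ab}=x_b(1+O(\varepsilon))$ for each fixed $i\ge3$.

Also $d_a=x_a(1+O(\varepsilon))$. Thus $D(D^{-1}A)^j$ agrees entrywise with $\operatorname{diag}(x)((1-\phi)I+\phi N)^j$ up to a factor $1+O(\varepsilon)$. The binomial expansion now gives (16).

From here on, replace $x$ by $kx$ and multiply all masses by $k^2$. Then $\sum_a x_a=k$ and $\sum_a x_a^2\asymp k$. Convergence of second moments gives $\max_a x_a=o(\sqrt k)$.

Let $G$ be $S$ with zero diagonal, let $\Delta_{ab}=K_{ab}-S_{ab}$ for $a\ne b$, and put $w_a=c_*x_a^2$. With $V$ constant,
$$\Phi(y)=2\delta\Big(\sum_a\sqrt{y_a}\Big)\Big(\sum_ay_a\Big)^{1/2},\qquad h_a=\delta\Big(\frac{\|x\|_2}{x_a}+\frac{\|x\|_1}{\|x\|_2}\Big),$$
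and $h=\nabla\Phi(w)$.

Decompose the unmodified risk as in (7), with $X^0=\mu xx^\top$. The coefficient of $K_{aa}$ is $w_a(1+O(\varepsilon))$. Without the errors in (16), $B_{ab}/(x_ax_b)$ would lie between $c\psi(\Delta_{ab})$ and $C\Delta_{ab}^2$, where $\psi(t)=\min(t^2,|t|)$. The errors add $O(\varepsilon|\Delta_{ab}|)$. Hence
$$c\psi(\Delta_{ab})-C\varepsilon^2\le\frac{B_{ab}(K_{ab})}{x_ax_b}\le C\Delta_{ab}^2+C\varepsilon^2.\tag{17}$$
The $\varepsilon^2$ terms contribute $O(k\log k)$ in total.

### B.2 An upper bound

Fix a small $s>0$. Constants $C$ below do not depend on $s$, but $o(\cdot)$ terms may.

Let $\nu$ be the limiting law of the sizes, and fix a positive point $x_0$ in its support. Choose finitely many disjoint intervals in $(0,\infty)$ such that:

- each has positive $\nu$-mass, $\nu$-null endpoints, and endpoint ratio at most $1+s^2$;
- one of them contains $x_0$;
- the integral of $1+x^2$ over their complement is at most $s^2$.

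Each interval defines a class of communities. Discard at most one community from each class to make its cardinality even, and let $J$ be the union of the classes. Then
$$\sum_{a\notin J}(1+x_a^2)\le2s^2k.$$
For $a\in J$, let $\hat x_a$ be the left endpoint of its interval. For $a\notin J$, use the left endpoint of the interval containing $x_0$.

Let $\hat h$ be defined like $h$, with $\hat x$ in place of $x$. Lemma A.1 shows that $H=G+\operatorname{diag}(\hat h+O_s(1))$ is PSD whp. The $\ell_1$ and $\ell_2$ norms of $\hat x$ are within a factor $1+O(s^2)$ of those of $x$, and $\sum_a x_a^2/\hat x_a\le(1+Cs^2)k$. Therefore
$$\sum_aw_a\hat h_a\le\Phi(w)+Cs^2k^{3/2}.$$

Take the feasible point $K'=\Theta H\Theta^\top$, where $\Theta=I-\mathbf 1x^\top/k$. Then $x^\top K'x=0$, and
$$K'_{ab}=H_{ab}-u_a-u_b+\bar u,\qquad u=Hx/k,\qquad\bar u=x^\top u/k.$$
By Hoeffding's inequality, whp $|u_a|\le C\varepsilon+O_s(x_a/\sqrt k)=o(1)$ for every $a$. Consequently
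$$\sum_{a,b}x_ax_b(K'_{ab}-H_{ab})^2\le Ck\sum_ax_au_a^2\le Ck^2\varepsilon^2+O_s\Big(\sum_ax_a^3\Big)=o(k^{3/2}).$$
The logarithmic diagonal terms of (7) are exponentially small at $K'$. Comparing $K$ with $K'$ and using (17), whp
$$\sum_aw_aK_{aa}\le\Phi(w)+Cs^2k^{3/2},\qquad\sum_{a\ne b}x_ax_b\psi(\Delta_{ab})\le Ck^{3/2}.\tag{18}$$
The second bound and Cauchy–Schwarz give $\sum_{a\ne b} x_ax_b|\Delta_{ab}|=O(k^{7/4})$. This is the second assertion of the theorem.

### B.3 Lower bounds for many weightings

Put $\hat w_a=c_*\hat x_a^2$ on $J$. Call $z\in\{\pm1\}^J$ *admissible* if, on each class, it is either constant or has equally many entries of each sign. For such $z$, let $y_a=\hat w_a(1+sz_a)$.

Consider an auxiliary model on $J$. Its off-diagonal masses are $(\alpha_{ab}+\mu,\beta_{ab}-\mu)$, its diagonal masses are $(0,y_a)$, and $K^0=X^0=0$. It is heterogeneous, with types given by the classes and the signs of $z$.

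By Theorem 4.2 and (6), its dual matrix $X$ lies whp in the deterministic set
$$\mathcal X_y=\Big\{X\succeq0:\ X_{aa}\le y_a,\ \|X\|_F\le k^{2/3},\ \max_{a\ne b}|X_{ab}|\le k^{-1/9}\Big\}.$$
In this auxiliary model, $\langle K,X\rangle=0$ and $\langle\Delta,X\rangle\ge0$ give
$$-\langle G,X\rangle\ge\sum_aK_{aa}X_{aa}=\Phi(y)-o(k^{3/2}).$$
Here and below, $G$ is restricted to $J$ when paired with $X$.

Thus the function $\gamma\mapsto\max_{X\in\mathcal X_y}(-\langle G,X\rangle)$ has median at least $\Phi(y)-o(k^{3/2})$, uniformly in $z$. It is $Ck^{2/3}$-Lipschitz. By Gaussian concentration, it falls $k^{4/3}$ below its median with probability at most $\exp(-ck^{4/3})$. A union bound therefore covers all of the at most $2^k$ admissible vectors $z$.

Return now to the actual embedding $K$. For $X\in\mathcal X_y$,
$$0\le\langle K|_J,X\rangle\le\sum_{a\in J}y_aK_{aa}+\langle G,X\rangle+\sum_{a\ne b\in J}|\Delta_{ab}X_{ab}|.$$
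The sizes in $J$ are bounded below. Splitting the last sum according to whether $|\Delta_{ab}|\le1$, and using (18), bounds it by
$$O_s\big(k^{3/4+2/3}+k^{3/2-1/9}\big)=o(k^{3/2}).$$
Choose the maximizing $X$. Whp, for every admissible $z$,
$$\sum_{a\in J}y_aK_{aa}\ge\Phi(y)-o(k^{3/2})\ge\sum_{a\in J}y_ah_a-Cs^2k^{3/2}.\tag{19}$$
The last step expands the explicit formula for $\Phi$ around $\hat w$, using $\sqrt{1+t}=1+t/2+O(t^2)$. It also uses $\partial_a\Phi(\hat w)=h_a(1+O(s^2))$ on $J$.

### B.4 Conclusion

Let $r_a=K_{aa}-h_a$. Since $w_ah_a\le C\sqrt k(x_a+x_a^2)$, we have
$$\sum_{a\in J}\hat w_ah_a\ge\Phi(w)-Cs^2k^{3/2}.$$
As $\hat w\le w$ on $J$, (18) gives $\sum_J\hat w_ar_a\le Cs^2k^{3/2}$. Subtracting this from (19) and dividing by $s$, we get
$$\sum_{a\in J}\hat w_az_ar_a\ge-Csk^{3/2}\qquad\text{for every admissible }z.$$

Sort each class by $r_a$, and let $R_+$ and $R_-$ be the sums of $r_a$ over its upper and lower halves. On that class,
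$$\sum_a|r_a|\le3(|R_+|+|R_-|).$$
Indeed, by symmetry we may assume that the upper half is nonnegative. Then $\sum(r_a)_+\le2R_+$, and $\sum|r_a|=2\sum(r_a)_+-R_+-R_-$.

On each half, choose $z$ opposite to the sign of the corresponding sum. This choice is admissible, so
$$\sum_{a\in J}\hat w_a|r_a|\le Csk^{3/2}.$$
Together with (18), this also gives $\sum_{a\notin J}w_a(K_{aa}+h_a)\le Csk^{3/2}$. Finally $w_ah_a\ge cx_a\sqrt k$, so whp
$$\frac1k\sum_ax_a\Big|\frac{K_{aa}}{h_a}-1\Big|\le Cs.$$
Since $s$ was arbitrary, the theorem follows. ∎

## C The Examples and the Parity Corollary

### C.1 Verifying the examples

**The shift $\mu$.** The function $\mu\mapsto\mathbb E\log\frac{\alpha+\mu}{\beta-\mu}$ is continuous and strictly increasing.

Under (U), suppose that $\xi$ takes values in $[\xi_-,\xi_+]\subset[0,\frac12)$. The function changes sign on $[\frac12-\xi_+,\frac12-\xi_-]$. At its zero, $|\xi+\mu-\frac12|\le\xi_+<\frac12$.

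Under (E) and (W), we have $\beta=\ell$, while $\alpha$ is non-constant with mean at most $\ell$. By Jensen's inequality the function is negative near $0$, and it tends to infinity as $\mu\uparrow\ell$.

In every case, $\alpha+\mu$ and $\beta-\mu$ are bounded away from zero.

**Cases (a) and (b).** Take $K^0=0$ and $X^0=\mu k^2\pi\pi^\top$. A uniform random variable on an interval of length $\delta$ is a $\delta$-Lipschitz function of a Gaussian. Definition 4.1 and the stated forms of $V$ and $w$ follow by substitution.

**Case (c).** Let the fixed SBM have shares $\bar\pi_s$, probabilities $\bar P_{st}$ and embedding $\bar K$. Let $\zeta$ be uniform on $[-1,1]$, and let $\mathrm{Ent}$ denote binary entropy. Consider
$$M\mapsto\sum_{s,t}\bar\pi_s\bar\pi_t\,\mathbb E\,\mathrm{Ent}(\bar P_{st}+\delta\zeta+M_{st})$$
on the PSD matrices in a small closed ball around $\bar M=\sigma(\bar K)-\bar P$.

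For $\delta=0$, condition (2) and strict concavity show that $\bar M$ is the unique maximizer. By uniform convergence, for small $\delta$ the maximizer $M$ lies in the interior of the ball. Its first-order conditions say that
$$K^0_{st}=\mathbb E\,\sigma^{-1}(\bar P_{st}+\delta\zeta+M_{st})$$
is PSD and orthogonal to $(\bar\pi_s\bar\pi_tM_{st})$.

Extend $K^0$ and $M$ to type-constant matrices, and put $X^0_{ab}=k^2\pi_a\pi_bM_{ab}$. The lower bounds on the masses in Definition 4.1 hold because $\bar P+M$ is close to $\sigma(\bar K)$. The variance bound holds because $(\sigma^{-1})'\ge4$.

### C.2 Proof of Corollary 6.2

By (5), $\Phi(w)$ is the minimum over $g'>0$ of $\sum_aw_a(1/g'_a+(Vg')_a)$. Its gradient at a positive $w$ is therefore $h(w)$.

Let $w^\star$ maximize $\Phi$ over type-constant $w\ge0$ with $\sum_aw_a=k$. No coordinate of $w^\star$ vanishes: moving a small mass $t$ to an empty type gains order $\sqrt t$ and loses only $O(t)$. Hence $h(w^\star)$ is constant, with value
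$$h^\star=\Phi(w^\star)/k\asymp\Lambda.$$

Formula (3) gives $w^\star_a\ge(Vw^\star)_a/(h^\star)^2\ge c$. Also $w^\star_a\le C_0$, because each type has at least $k/C_0$ members. So $\lambda=Cw^\star-w$ is bounded and nonnegative for a large constant $C$. Since $h$ is unchanged when $w$ is rescaled, Theorem 4.2 gives the first claim.

For any positive $w'$, identity (5) gives
$$\max_ah_a(w')\ge\frac1k\sum_aw^\star_ah_a(w')\ge\frac{\Phi(w^\star)}k=h^\star.$$
Applying Theorem 4.2 with $w'=w+\lambda'$, for any other bounded type-constant weight decay $\lambda'$, gives the second claim. ∎
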